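\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{Breakdown and Robustness of the Rank-Likelihood Posterior in Nonparanormal Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rank-likelihood allows Bayesian inference in a nonparanormal graphical model without a prior on the marginal transformations, and is commonly regarded as robust. We study its posterior when a fraction $\eps$ of the $n$ observations is arbitrary and the others follow the model. The prior needs only a small-ball condition, which the horseshoe prior on the Cholesky factor satisfies. In fixed dimension $p$, we show that the asymptotic breakdown point for the correlation matrix is exactly $1/p$. More generally, the threshold for driving the posterior to a singular correlation matrix of rank $k$ in general position is exactly $k/p$. Partial correlations, in contrast, survive. Suppose that the true inverse correlation matrix is well conditioned, has bounded absolute row sums, and either is uniformly diagonally dominant or has a graph of polynomial growth. If $\eps\le1/20$ and $p$ is at most a small power of $n$, then asymptotically every partial correlation is within $K\eps\log(1/\eps)$ of the truth, with $K$ free of $p$. Finally, for the horseshoe prior and a well-conditioned truth with a sparse Cholesky factor, $o(n)$ observations can make the correlation matrix nearly of rank $o(p)$ whenever $\log n\ll p\ll n^3/\log n$.
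\end{abstract}

\end{frontmatter}

\section{Introduction}

A graphical model records which pairs of variables remain dependent once all other variables are known. For normal data, the edges are the pairs with a nonzero partial correlation. The nonparanormal model of \cite{liu09} retains this description for continuous variables that become jointly normal after unknown increasing transformations. Its parameter of interest is the correlation matrix $C$ of the transformed variables, or the inverse $\Psi=C^{-1}$.

Ranks offer two ways of eliminating the transformations. In the frequentist literature, each entry of $C$ is estimated from a pairwise rank correlation \citep{liu12,xue12}. In the Bayesian literature, the probability of the whole array of ranks serves as a likelihood \citep{hoff07,dobra11,mohammadi17}. \cite{mg18} combined this rank-likelihood with a horseshoe prior on the Cholesky factor of the precision matrix. They proved posterior consistency at almost every parameter in fixed dimension, and counted robustness among the benefits of the approach.

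For pairwise methods, robustness to outliers is well understood \citep{boudt12,loh18}. A fraction $\eps$ of arbitrary observations moves each Kendall's tau by at most $4\eps$, whatever the dimension. The posterior theory that we know of for the copula rank-likelihood assumes that the model is correct \citep{murray13,mg18,feldman26,nazari26}, as does the local asymptotic normality theorem of \cite{hnw14}. The work closest to ours outside the model relates the distribution of ranks to a Kullback--Leibler divergence minimized over the margins \citep{sei19,borga22}. To our knowledge, neither the breakdown point of the rank-likelihood posterior nor its worst-case bias has been determined.

We show that the answer depends sharply on what is being estimated. The first two results below hold for every prior satisfying the small-ball condition \eqref{eq:P}.
\begin{enumerate}
\item \emph{Correlations are not robust.} For fixed $p$, the breakdown point is exactly $1/p$, and the threshold for steering the posterior to a singular matrix of rank $k$ in general position is exactly $k/p$ (Theorem~\ref{thm:break}). Consequently, a fraction $\eps$ of Gaussian outliers can place all correlations within $K\{\log p/(\eps p)\}^{1/2}$ of those of \emph{any} prescribed correlation matrix (Corollary~\ref{cor:any}).
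\item \emph{Partial correlations are robust.} Let the truth be well conditioned, $\eps\le1/20$, and $p$ at most a small power of $n$. The squared error of the partial correlations, per vertex, is then at most $K\eps\log(1/\eps)$ for all outliers, with $K$ free of $p$. Under a locality condition that covers banded and uniformly diagonally dominant matrices, the same bound holds for the absolute error of each partial correlation (Theorem~\ref{thm:partial}).
\item \emph{In high dimension very few outliers suffice.} For the horseshoe prior and a well-conditioned truth with a sparse Cholesky factor, the posterior concentrates near matrices of low rank (Theorem~\ref{thm:high}). When $p=n$, this takes only $n^{1/3}\log n$ outliers.
\end{enumerate}

The first result has a simple explanation. Suppose that $m$ outliers are ordered in nearly the same way in all $p$ variables. A common latent factor of size $t$ accounts for this agreement, and gains about $t^{p-1}$ in likelihood for each outlier. The other $n-m$ observations must then have nearly equal factor values, which costs only $t^{-1}$ each. The net effect is $t^{mp-n}$.

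Breakdown points of order $1/p$ are classical for affine equivariant M-estimators of scatter \citep{maronna76,dumbgen05}, and the ratios $k/p$ govern the existence of the estimator of \cite{tyler87}; see \cite{kent88}. Those results concern explicit estimating equations in the observed values. The rank-likelihood is an integral of dimension $np$ that sees only ranks, and it requires different arguments.

Section~2 describes the model, the contamination and the prior. Section~3 develops the properties of the latent variables on which the proofs rest. Sections~4 and~5 treat correlations and partial correlations respectively, and Section~6 treats the high-dimensional setting.

\section{Model and Prior}

We write $\|\cdot\|$ for the Euclidean or operator norm, $|A|$ for a determinant, $\preceq$ for the positive semidefinite order, and $\Phi,\varphi$ for the standard normal distribution function and density. Sample covariances have the sample size as divisor. The constants $K,c>0$ may change from line to line, and $p\ge2$.

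\subsection{Rank-Likelihood and Contamination}

Let $X$ be the $n\times p$ data matrix, with no ties within columns. Let $D$ be the set of real $n\times p$ matrices whose columns are ordered like those of $X$. The rank-likelihood is
\[
L(C)=\Pr(Y\in D),\qquad\text{where the rows of $Y$ are i.i.d. }\N_p(0,C).
\]
The definition applies to any covariance matrix and depends only on the associated correlation matrix. In particular, $L=n!^{-p}$ at every diagonal matrix.

The set $D$ is invariant under adding constants to columns. Let $D^\circ$ consist of its elements with column sums zero. Integrating out the column means gives, with $\Psi=C^{-1}=(\psi_{jl})$,
\begin{equation}\label{eq:centered}
L(C)\propto\int_{D^\circ}|\Psi|^{(n-1)/2}\exp\{-\tr(y\Psi y^\top)/2\}\,dy .
\end{equation}
The integrand times a prior $\Pi(dC)$ defines a joint posterior of $(C,y)$, whose first marginal is the rank-likelihood posterior. It also follows from \eqref{eq:centered} that, for positive definite $\Omega_1,\Omega_2$,
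\begin{equation}\label{eq:compare}
\tr(y\Omega_1y^\top)\ge\tr(y\Omega_2y^\top)\text{ on }D^\circ
\ \Longrightarrow\
L(\Omega_1^{-1})\le\Big(\frac{|\Omega_1|}{|\Omega_2|}\Big)^{(n-1)/2}L(\Omega_2^{-1}).
\end{equation}

We use contamination by addition \citep{donoho83}. There are $n_0=n-m$ \emph{genuine} rows, drawn independently from a nonparanormal distribution with correlation matrix $C_0=\Psi_0^{-1}$. The other $m$ rows are \emph{outliers}, which may depend on the genuine rows in any way. Since only ranks matter, we work on the transformed scale and take the genuine rows to be $\N_p(0,C_0)$. Throughout,
\begin{equation}\label{eq:eig}
\kappa^{-1}I\preceq C_0\preceq\kappa I
\end{equation}
for a constant $\kappa\ge1$. For fixed $p$ and $C_0$, this says only that $C_0$ is nonsingular. If $L_0$ and $L_1$ are the rank-likelihoods of the genuine rows alone and of the outliers alone, then
\begin{equation}\label{eq:split}
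L(C)\le L_0(C)L_1(C).
\end{equation}

A property holds \emph{with high posterior probability} if its posterior probability tends to one in probability as $n\to\infty$. We add \emph{uniformly} if this is true of the infimum of the posterior probability over all values of the outliers. The \emph{breakdown point} is the supremum of those $\eps$ for which there is $c>0$ such that, whenever $m\le\eps n$, we have $\lambda_{\min}(C)\ge c$ with high posterior probability, uniformly.

\subsection{Prior on the Correlation Matrix}

We assume that $\Pi$ is a probability measure on the positive definite correlation matrices such that, for a constant $b$ and every such matrix $C'$,
\begin{equation}\label{eq:P}
\Pi(\|C-C'\|\le\theta)\ge\theta^{bp^2}\qquad\text{for }0<\theta\le\min\{\lambda_{\min}(C'),1/(2p)\}.
\end{equation}
A volume comparison shows that the uniform prior satisfies \eqref{eq:P} with $b$ free of $p$. For fixed $p$, so does any prior whose density is at least a positive multiple of a power of $|C|$.

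The prior of \cite{mg18} is defined through the regressions
\begin{equation}\label{eq:reg}
Y_d=\sum_{l>d}\beta_{ld}Y_l+e_d,\qquad e_d\sim\N(0,\sigma_d^2),\qquad d=1,\dots,p .
\end{equation}
It sets $\beta_{ld}=c_*\sigma_d\lambda_d\eta_{ld}/(p\sqrt l)$, where the tuning constant $c_*$ is fixed. Here $\sigma_d^2\sim\mathrm{IG}(0.01,0.01)$, $\lambda_d$ is half-Cauchy, $\eta_{ld}$ is standard horseshoe, and all are independent. We call the induced law of $C$ the horseshoe prior.

\begin{lemma}\label{lem:hs}
Let $M\ge p$. Suppose that at most $s$ of the numbers $\beta^*_{ld}$ are nonzero, that $|\beta^*_{ld}|\le M$, and that $\sigma_d^{*2}\in[1/\kappa,1]$. The prior probability that every $\beta_{ld}$ and $\sigma_d^2$ is within $1/M$ of its starred value is at least $M^{-K(p+s)}$, where $K$ depends only on $\kappa$ and $c_*$. Moreover, the horseshoe prior satisfies \eqref{eq:P} with $b$ free of $p$.
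\end{lemma}

\begin{proof}
The horseshoe density lies between $c/(1+x^2)$ and $K/x^2$ \citep[Theorem~1]{carvalho10}. Restrict each $\sigma_d^2$ to $[\sigma_d^{*2},\sigma_d^{*2}+1/M]$ and each $\lambda_d$ to $[c_1M^{-3},2c_1M^{-3}]$. This has probability at least $M^{-Kp}$, and the coefficients are conditionally independent. For small $c_1$, a coefficient exceeds $1/M$ in absolute value with conditional probability at most $1/(2p^2)$. It falls within $1/M$ of a given point of $[-M,M]$ with conditional probability at least $M^{-K}$. This proves the first claim.

Given $C'$ and $\theta$ as in \eqref{eq:P}, rescale the variables so that all residual variances in \eqref{eq:reg} equal one. The resulting covariance matrix has eigenvalues in $[\theta^2,\theta^{-2}]$, and its coefficients are bounded by $\theta^{-1}$. Since $p\le\theta^{-1}$, changing the parameters by at most $\theta^{A}$ changes the correlation matrix by at most $\theta$ in norm, for a large absolute constant $A$. Apply the first claim with $M=\theta^{-A}$ and $s=p^2$.
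\end{proof}

\section{Properties of the Latent Variables}

The latent matrix $y$ need not resemble a normal sample when outliers are present. We therefore need to control all matrices that are compatible with the ranks of a normal sample.

For $v\in\mathbb R^n$, let $v^*(z)$ be the $\lceil n\Phi(z)\rceil$th smallest entry of $v$. Thus $v^*$ is a nondecreasing step function that maps $\N(0,1)$ to the empirical distribution of $v$. We write $\mathrm{cov}$ and $\mathrm{sd}$ for sample covariance and standard deviation.

\begin{lemma}\label{lem:uniform}
For every $\kappa\ge1$ there is $\alpha\in(0,1/10]$ with the following property. Let $\Gamma\succeq I/\kappa$ be a correlation matrix of order $p=O(n^\alpha)$, and let $Z\sim\N_p(0,\Gamma)$. For a sample of size $n$ from this law, with probability tending to one,
\[
\big|\mathrm{cov}(v,\tilde v)-\Cov\{v^*(Z_j),\tilde v^*(Z_l)\}\big|\le\eta_n\,\mathrm{sd}(v)\,\mathrm{sd}(\tilde v),\qquad\eta_n=2n^{-2\alpha}\log(en),
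\]
simultaneously for all $j,l$ and all $v,\tilde v$ that are nondecreasing functions of the $j$th and $l$th columns of the sample, respectively.
\end{lemma}

\begin{proof}
For $j=l$ the difference is zero. For $j\ne l$, let $N_{rs}$ count the rows with rank at most $r$ in column $j$ and at most $s$ in column $l$. Put $\pi_{rs}=\Pr\{\Phi(Z_j)\le r/n,\ \Phi(Z_l)\le s/n\}$. If $d_r,\tilde d_s$ are the gaps between consecutive order statistics of $v,\tilde v$, then the difference equals
\[
n^{-1}\sum_{r,s=1}^{n-1}d_r\tilde d_s(N_{rs}-n\pi_{rs}).
\]
Let $w_r=\min(r,n-r)^{1/2}$, so that $\sum_{r=1}^n(w_r-w_{r-1})^2\le2\log(en)$. Summation by parts and the Cauchy--Schwarz inequality give $\sum_rd_rw_r\le\{2n\log(en)\}^{1/2}\mathrm{sd}(v)$. It therefore suffices to show that
\[
|N_{rs}-n\pi_{rs}|\le n^{-2\alpha}w_rw_s .
\]
By changing signs and exchanging columns, we may assume $r\le s\le n/2$. There are three cases.

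First let $s\le n^{9\alpha}$, and put $u=2n^{9\alpha-1}$. Since $\Var(Z_j+Z_l)\le4-2/\kappa$, we have $\Pr\{\Phi(Z_j)\le u,\Phi(Z_l)\le u\}\le u^{1+c}$ for large $n$, with $c=c(\kappa)$. Choose $\alpha$ so that $nu^{1+c}=o(n^{-2\alpha})$. With probability tending to one, no row is below $\Phi^{-1}(u)$ in two columns, and each column has at least $n^{9\alpha}$ entries below this level. Then $N_{rs}=0$ and $n\pi_{rs}\le n^{-2\alpha}$.

Next let $r\le sn^{-4\alpha}$. Both $N_{rs}$ and $n\pi_{rs}$ lie in $[0,r]$, and $r\le n^{-2\alpha}\sqrt{rs}$.

In the remaining case, put $x=K\sqrt{s\log n}$. By Bernstein's inequality and a union bound, the $r$th and $s$th order statistics on the uniform scale are within $x/n$ of $r/n$ and $s/n$. For the same reason, the counts in the two rectangles with upper corners $((r\pm x)/n,(s\pm x)/n)$ are within $Kx$ of their means. A copula is Lipschitz, so
$|N_{rs}-n\pi_{rs}|\le Kx\le sn^{-4\alpha}\le n^{-2\alpha}\sqrt{rs}$ for large $n$.
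\end{proof}

Let $y$ have columns $y_1,\dots,y_p$ ordered like those of the sample, and let $S(y)$ be its sample covariance matrix. Let $a_{j\nu}$ be the coefficient of $y_j^*$ on the normalized Hermite polynomial of degree $\nu$, and put $A_\nu=\diag(a_{1\nu},\dots,a_{p\nu})$. By Mehler's formula, the covariance matrix of $(y_j^*(Z_j))_{j\le p}$ is
\begin{equation}\label{eq:mehler}
\Sigma(y)=\sum_{\nu\ge1}A_\nu\Gamma^{\circ\nu}A_\nu\succeq\kappa^{-1}\diag S(y),
\end{equation}
where $\Gamma^{\circ\nu}$ is the entrywise power. The inequality holds because entrywise multiplication by a correlation matrix does not decrease the smallest eigenvalue. Since $p\eta_n\to0$, Lemma~\ref{lem:uniform} gives, uniformly in $y$,
\begin{equation}\label{eq:loewner}
\{1-o(1)\}\Sigma(y)\preceq S(y)\preceq\{1+o(1)\}\Sigma(y).
\end{equation}

Until the end of Section~5, we assume $p=O(n^\alpha)$ and $m\le\eps n$ for a fixed $\eps<1$. We work on the event of Lemma~\ref{lem:uniform} for the genuine rows, which does not involve the outliers.

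Put $\Lambda=\log(n!^pL)$, $\Lambda_0=\log(n_0!^pL_0)$ and $\Lambda_1=\log(m!^pL_1)$. Then
\begin{equation}\label{eq:bounds}
\Lambda\le\Lambda_0+\Lambda_1+np\log2,\qquad
\Lambda_0\le\frac{n_0-1}2\log\frac{(2\kappa)^p|\Psi|}{\prod_j\psi_{jj}},\qquad
\Lambda_1\le\frac m2\log(p^p|\Psi|).
\end{equation}
The first bound follows from \eqref{eq:split}. The second is \eqref{eq:compare} with $\Omega_2=\diag(\Psi)/(2\kappa)$, which applies by \eqref{eq:mehler} and \eqref{eq:loewner}. The third is \eqref{eq:compare} with $\Omega_2=I/p\preceq\Psi$. We shall also use $\psi_{jj}\ge1$ and, by Hadamard's inequality, for every $J\subset\{1,\dots,p\}$,
\begin{equation}\label{eq:hadamard}
|\Psi|=\frac{|\Psi_{J^cJ^c}|}{|C_{JJ}|}\le\frac{\prod_{j\notin J}\psi_{jj}}{|C_{JJ}|}.
\end{equation}

The next lemma says that $C$ agrees with the covariance matrix $S=y^\top y/n$ of all $n$ latent rows, even when $C$ is nearly singular.

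\begin{lemma}\label{lem:fit}
Under \eqref{eq:P}, $\int L\,d\Pi\ge e^{-o(n)}\sup L$ uniformly in the outliers. For every $\delta\in(0,1)$, with high posterior probability and uniformly,
\[
(1-\delta)C\preceq S\preceq(1+\delta)C .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hadamard} with $J$ a singleton, $|\Psi|/\prod_j\psi_{jj}\le1/\max_j\psi_{jj}$. Hence \eqref{eq:bounds} gives $L(C)\le L_0(C)<n!^{-p}=L(I)$ when $\max_j\psi_{jj}>n^{Kp}$. So $L$ has a maximizer $\hat C$, and $\lambda_{\min}(\hat C)\ge n^{-Kp}$.

If $\|C-\hat C\|\le n^{-Kp-1}$, then $(1-1/n)\hat C\preceq C\preceq(1+1/n)\hat C$. Applying \eqref{eq:compare} with $\Omega_1=\hat C^{-1}/(1-1/n)$ and $\Omega_2=\Psi$ gives $L(\hat C)\le e^pL(C)$. This ball has prior mass at least $\exp(-Kp^3\log n)=e^{-o(n)}$, which proves the first claim.

Fix $C$ and a $1/4$-net of the unit sphere with at most $9^p$ points. If the second claim fails for $y$, then $x=u^\top C^{-1/2}SC^{-1/2}u$ satisfies $|x-1|>\delta/2$ for some $u$ in the net. Let $\xi=\pm\delta/2$ have the sign of $x-1$. The log ratio of the densities of $y$ under $C$ and under $C^{1/2}(I+\xi uu^\top)C^{1/2}$ is
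\[
\frac{n-1}2\log(1+\xi)-\frac{n\xi x}{2(1+\xi)}\le\frac{n-1}2\log(1+\xi)-\frac{n\xi}2\le-cn .
\]
Such $y$ therefore contribute at most $2\cdot9^pe^{-cn}\sup L$ to $L(C)$. Integrate over $C$ and use the first claim.
\end{proof}

\section{Breakdown of the Correlation Matrix}

In this section $p$ and $C_0$ are fixed. We say that a correlation matrix of rank $k$ is \emph{in general position} if all its $k\times k$ principal minors are positive.

\begin{theorem}\label{thm:break}
Assume \eqref{eq:P}, and let $C_1$ be a correlation matrix of rank $k<p$ in general position.
\begin{enumerate}[(i)]
\item Let $\eps<k/p$ and $m\le\eps n$. There is a neighborhood of $C_1$ that $C$ avoids with high posterior probability, uniformly. If $\eps<1/p$, there is $c>0$ such that $\lambda_{\min}(C)\ge c$ with high posterior probability, uniformly.
\item Let $k/p<\eps<1$ and $m=\lfloor\eps n\rfloor$. Let the outliers be i.i.d. $\N_p(0,C_0+t^2C_1)$, independent of the genuine rows. For every neighborhood $\mathcal U$ of $C_1$ and every sufficiently large fixed $t$, we have $C\in\mathcal U$ with high posterior probability.
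\end{enumerate}
In particular, the breakdown point is $1/p$.
\end{theorem}

\begin{proof}
Let $\mathcal C(c_0)$ be the set of $C$ whose $k\times k$ principal minors are all at least $c_0$. Given $C$, let $J_0$ index the $k$ largest diagonal entries of $\Psi$, and put
\[
\tau=\frac1{2k}\sum_{j\in J_0}\log\psi_{jj}\ge0 .
\]
By \eqref{eq:bounds} and \eqref{eq:hadamard}, on $\mathcal C(c_0)$,
\begin{equation}\label{eq:tau}
\Lambda_0\le-(n_0-1)k\tau+Kn,\qquad\Lambda_1\le m(p-k)\tau+Kn .
\end{equation}

(i) By \eqref{eq:tau}, $\Lambda\le\{mp-(n-1)k\}\tau+Kn\le-cn\tau+Kn$ on $\mathcal C(c_0)$. Since $\Lambda(I)=0$, Lemma~\ref{lem:fit} gives $\int e^\Lambda d\Pi\ge e^{-o(n)}$. So $\mathcal C(c_0)\cap\{\tau>\tau_0\}$ has exponentially small posterior probability for a large constant $\tau_0$. For small $c_0$, this set contains all positive definite $C$ near $C_1$, because $\tau\to\infty$ as $\lambda_{\min}(C)\to0$. For $k=1$, the set $\mathcal C(1)$ is the whole parameter space, which gives the second assertion.

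(ii) Write $\Sigma_t=C_0+t^2C_1$, $C_t=\Sigma_t/(1+t^2)$ and $\gamma=\eps p-k>0$. For $t\ge2$ we have $C_t\succeq C_1/2$ and $ct^{2k}\le|\Sigma_t|\le Kt^{2k}$. We fix a small $\delta>0$, then a large $t$, and let $n\to\infty$. The constants $K,c$ depend on neither $\delta$ nor $t$. We may assume the conclusion of Lemma~\ref{lem:fit}, and also \eqref{eq:loewner} for the outliers with $\Gamma=C_t$.

\emph{Step 1: no $k$ variables degenerate.} Let $S_0,S_1$ be the sample covariance matrices of the genuine and outlying rows of $y$, with diagonal entries $s_{0j}^2,s_{1j}^2$. Let $\mu$ be the difference of the two group means. Then
\begin{equation}\label{eq:anova}
S=\frac{n_0}nS_0+\frac mnS_1+\frac{n_0m}{n^2}\mu\mu^\top .
\end{equation}
Choose $y_j^\circ$ separating the values $y_{ij}$ with $X_{ij}\le0$ from those with $X_{ij}>0$. In each group, the proportion on either side tends to $1/2$. By Chebyshev's inequality, the group means are within $2s_{0j}$ and $2s_{1j}$ of $y_j^\circ$, so $|\mu_j|\le2(s_{0j}+s_{1j})$. As $|S_{jj}-1|\le\delta$, this gives
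\begin{equation}\label{eq:spread}
c\le s_{0j}^2+s_{1j}^2\le K .
\end{equation}
If $J$ has $k$ elements, then $(C_0)_{JJ}\succeq cI$ and $(C_t)_{JJ}\succeq cI$. The expansion in \eqref{eq:mehler}, together with \eqref{eq:loewner}, \eqref{eq:anova} and \eqref{eq:spread}, gives $S_{JJ}\succeq cI$. Hence
\begin{equation}\label{eq:minor}
C_{JJ}\succeq cI\qquad\text{for every $J$ with $k$ elements}.
\end{equation}
In particular, $C\in\mathcal C(c_0)$ for some $c_0$ free of $\delta$ and $t$.

\emph{Step 2: a lower bound on the marginal likelihood.} We use the order statistics representation of \cite{hoeffding51}. Let $f$ be the density of $(1-\eps)\N(0,1)+\eps\N(0,1+t^2)$. Form $\tilde Y\in D$ by arranging $p$ independent samples from $f$ in the orders of the columns of $X$. Its density on $D$ is $n!^p\prod_{i,j}f(\tilde y_{ij})$, so Jensen's inequality gives
\[
\Lambda(C_t)\ge-\frac n2\log|2\pi\Sigma_t|-\frac12\E\{\tr(\tilde Y\Sigma_t^{-1}\tilde Y^\top)\mid X\}-np\int f\log f .
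\]
By concavity of entropy, $-\int f\log f\ge\eps\log t$. The empirical distributions of the columns of $X$ and $\tilde Y$ converge to $f$ in mean squared $2$-Wasserstein distance. Hence $\E(\|\tilde Y-X\|_F^2\mid X)=o_P(n)$. Also $\tr(X\Sigma_t^{-1}X^\top)\le np+o_P(n)$, since $\Sigma_t\succeq C_0$. By Lemma~\ref{lem:fit}, with probability tending to one,
\begin{equation}\label{eq:evidence}
\log\int e^\Lambda d\Pi\ge n(\gamma\log t-K).
\end{equation}

\emph{Step 3: the rank falls to $k$.} Let $\mathcal A$ be the set of $C\in\mathcal C(c_0)$ whose $(k+1)$th largest eigenvalue exceeds $\delta$. For $C\in\mathcal A$, the conditional covariance matrix given the variables in $J_0$ differs from $C$ by a matrix of rank $k$. Its trace therefore exceeds $\delta$, so $|C_{JJ}|\ge c_0\delta/p$ for some $J=J_0\cup\{j\}$ with $j\notin J_0$. Using this $J$ in \eqref{eq:hadamard} gives $\Lambda_1\le m(p-k-1)\tau+K_\delta n$, where $K_\delta$ is free of $t$. Thus, on $\mathcal A$,
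\[
\Lambda\le n\{\gamma-\eps+o(1)\}\tau+K_\delta n .
\]
Choose $\zeta>0$ with $(1+\zeta)\max(\gamma-\eps,0)<\gamma$. On the part of $\mathcal A$ where $\tau\le(1+\zeta)\log t$, we obtain $\Lambda\le n\{(\gamma-c)\log t+K_\delta\}$.

For the other part, note that the outliers alone follow the model with parameter $C_t$, so $\E\{L_1(C)/L_1(C_t)\}=1$ for every $C$. By Markov's inequality and \eqref{eq:bounds}, with probability at least $1-1/n$,
\[
\log\int e^{\Lambda_1}d\Pi\le\log n+\Lambda_1(C_t)\le m(p-k)\log t+Kn .
\]
With the first bound in \eqref{eq:tau}, this gives
\[
\log\int_{\mathcal A\cap\{\tau>(1+\zeta)\log t\}}e^\Lambda d\Pi\le n\big[\{\gamma-\zeta k(1-\eps)+o(1)\}\log t+K\big].
\]
Comparing both parts with \eqref{eq:evidence}, the posterior probability of $\mathcal A$ tends to zero if $t$ is large enough, depending on $\delta$. We may therefore assume $C\notin\mathcal A$.

\emph{Step 4: the limit is $C_1$.} Let $J$ be any set of $k+1$ indices. By eigenvalue interlacing, there is a unit vector $x$ supported on $J$ with $x^\top Cx\le\delta$. By \eqref{eq:minor}, $\sqrt\delta\ge c(1-x_j^2)^{1/2}-|x_j|$ for $j\in J$, so $|x_j|\ge c$. By \eqref{eq:anova}, $x^\top S_0x+x^\top S_1x\le K\delta$. Hence \eqref{eq:mehler} and \eqref{eq:loewner} give $s_{0j}^2\le K\delta$ for every $j$.

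Suppose that $k=1$. After sign changes, all entries of $C_1$ equal one. Interlacing gives $|C_{jl}|\ge1-\delta$. If $C_{jl}<0$, then $s_{1j}^2+s_{1l}^2+2(S_1)_{jl}\le K\delta$. But $(S_1)_{jl}\ge-o(1)$ by Lemma~\ref{lem:uniform}, because increasing functions of positively correlated normal variables have nonnegative covariance. This contradicts \eqref{eq:spread} for small $\delta$. So $C_{jl}\ge1-\delta$, as required.

Suppose that $k\ge2$. The matrix $(C_1)_{JJ}$ is the Gram matrix of vectors $v_j\in\mathbb R^k$, any $k$ of which are independent. For each $j$, split the other $k$ vectors into two nonempty groups. For each group, choose a linear form that vanishes on it but not at $v_j$. The products of these forms show that the matrices $v_jv_j^\top$ are linearly independent. Their Gram matrix $(C_1^{\circ2})_{JJ}$ is thus positive definite, and so $(C_t^{\circ\nu})_{JJ}\succeq cI$ for all $\nu\ge2$.

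Let $h_j$ be the step function of the outlying entries in column $j$ of $y$, with mean $\bar h_j$ and Hermite coefficients $a_{j\nu}$. The bound on $x^\top S_1x$ now yields
\[
\E\{h_j(Z_j)-\bar h_j-a_{j1}Z_j\}^2=\sum_{\nu\ge2}a_{j\nu}^2\le K\delta,\qquad0\le a_{j1}\le K .
\]
Put $u=y_j^\circ-\bar h_j$, so that $|u|\le K$. For large $n$, we have $h_j(z)\ge y_j^\circ$ when $z\ge\delta$. If $u>0$, then $h_j(z)-\bar h_j-a_{j1}z\ge u/2$ for $\delta\le z\le cu$, which forces $u\le K\delta^{1/3}$. The case $u<0$ is symmetric. Therefore $|\mu_j|\le K\delta^{1/3}$, and \eqref{eq:anova} gives
\[
C=(m/n)A_1C_tA_1+O(\delta^{2/3}).
\]
The diagonal shows that $(m/n)a_{j1}^2=1+O(\delta^{2/3})$. Hence $C=C_1+O(\delta^{2/3}+t^{-2})$, which proves (ii). The value of the breakdown point follows from the case $k=1$.
\end{proof}

The outliers in part (ii) have a smooth distribution. They are ordinary observations to which a disturbance of low rank has been added, as by a batch effect. With $p=100$, a strong common effect in two percent of the observations brings every correlation close to one in large samples. More generally, the outliers can dictate the result.

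\begin{corollary}\label{cor:any}
Assume \eqref{eq:P}. For every $\eps\in(0,1)$ and every correlation matrix $C^\dagger$, there is a normal distribution for $\lfloor\eps n\rfloor$ outliers under which, with high posterior probability,
\[
\max_{j,l}|C_{jl}-C^\dagger_{jl}|\le K\sqrt{\frac{\log p}{\eps p}} .
\]
Here $K$ is an absolute constant.
\end{corollary}

\begin{proof}
We use a random projection, as in \cite{jl84}. We may assume that $C^\dagger$ is nonsingular, by approximation. We may also assume that $\eps p$ is a large multiple of $\log p$, since otherwise the bound is trivial. Put $k=\lceil\eps p\rceil-1$. Take a $k\times p$ matrix with i.i.d. $\N_p(0,C^\dagger)$ rows, and let $C_1$ be the Gram matrix of its normalized columns. Almost surely, $C_1$ has rank $k$ and is in general position. By Bernstein's inequality and a union bound, it is entrywise within $K\sqrt{\log p/k}$ of $C^\dagger$ with positive probability. Apply Theorem~\ref{thm:break}(ii) to such a realization.
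\end{proof}

\section{Robustness of the Partial Correlations}

Let $\rho_{jl}=-\psi_{jl}/\sqrt{\psi_{jj}\psi_{ll}}$ be the partial correlations, and let $\rho_{0,jl}$ be their true values. We call $\Psi_0$ \emph{local} if $\sum_l|\psi_{0,jl}|\le\kappa$ for all $j$, and at least one of the following holds:
\begin{enumerate}[(a)]
\item $\psi_{0,jj}-\sum_{l\ne j}|\psi_{0,jl}|\ge1/\kappa$ for all $j$;
\item every ball of radius $r\ge1$ in the graph of $\Psi_0$ has at most $\kappa r^\kappa$ vertices.
\end{enumerate}
Condition (b) covers autoregressive models of fixed order and lattices of fixed dimension.

\begin{theorem}\label{thm:partial}
Assume \eqref{eq:eig} and \eqref{eq:P}, and let $p=O(n^\alpha)$ with $\alpha=\alpha(\kappa)$ as in Lemma~\ref{lem:uniform}. Fix $0<\eps\le1/20$ and let $m\le\eps n$. There is a constant $K$, depending only on $\kappa$, such that with high posterior probability, uniformly,
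\[
\frac1p\sum_{j\ne l}(\rho_{jl}-\rho_{0,jl})^2\le K\eps\log(1/\eps).
\]
If $\Psi_0$ is local, then in the same sense
\[
\max_{j\ne l}|\rho_{jl}-\rho_{0,jl}|\le K\eps\log(1/\eps).
\]
\end{theorem}

\begin{proof}
We first show that a diagonal rescaling of $\Psi$ lies below $\Psi_0$, and then bound the deficit. All constants $K,c$ depend only on $\kappa$, and all $o(1)$ terms are uniform in the outliers.

\emph{Step 1: a one-sided bound.} By Lemma~\ref{lem:fit}, we may assume $S\preceq(1+\eps)C$. Let $Z\sim\N_p(0,C_0)$, and let $h_j$ be the step function of the genuine entries in column $j$ of $y$. Put
\[
a_j=\E\{Z_jh_j(Z_j)\}=\int\varphi\,dh_j>0,\qquad A=\diag(a_j),\qquad\Theta=A\Psi A,\qquad\vartheta=1-3\eps .
\]
Let $S_0$ be the sample covariance matrix of the genuine rows of $y$. By \eqref{eq:mehler} and \eqref{eq:loewner}, for large $n$,
\begin{equation}\label{eq:chain}
(1+\eps)C\succeq S\succeq(n_0/n)S_0\succeq(1+\eps)\vartheta AC_0A .
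\end{equation}
Inverting gives
\[
\Delta:=\Psi_0-\vartheta\Theta\succeq0 .
\]
In particular, $\Theta_{jj}\le K$. The matrices $\Psi$ and $\Psi_0-\Delta$ have the same partial correlations.

Fix $j$, let $W$ be the $j$th column of $y\Psi$, and put $V=a_jW$. The entries of $V$ sum to zero, and $\|V\|^2/n=a_j^2(\Psi S\Psi)_{jj}\le(1+\eps)\Theta_{jj}$. By \eqref{eq:chain}, the genuine rows contribute at least $\vartheta(\Theta C_0\Theta)_{jj}$ to $\|V\|^2/n$. Since
\[
\vartheta(\Theta-\vartheta\Theta C_0\Theta)=\Delta-\Delta C_0\Delta\preceq\Delta,
\]
it follows that
\begin{equation}\label{eq:outV}
\frac1n\sum_{i\ \mathrm{outlying}}V_i^2\le K(\eps+\Delta_{jj}).
\end{equation}

\emph{Step 2: stretching the latent values.} Put $T=2\sqrt{\log(1/\eps)}$. Take an equally spaced grid $-T=z_0<\dots<z_q=T$ of mesh $w\le\eps$, depending only on $\eps$. For $r=1,\dots,q$, define
\[
x_r=h_j(z_r)-h_j(z_{r-1}),\qquad\varphi_r=\min_{[z_{r-1},z_r]}\varphi .
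\]
Let $u_r\in[0,1]^n$ have entries $\{y_{ij}-h_j(z_{r-1})\}/x_r$, truncated to $[0,1]$. The increment $x_r$ is a sum of $\ell_r$ consecutive gaps between order statistics of the full column $j$. Which gaps these are does not depend on $(C,y)$, and $n_0w\varphi_r-1\le\ell_r\le n$.

The gaps are linear coordinates on $D^\circ$. Condition on $C$, on the ratios of these $\ell_r$ gaps, and on all other gaps. By \eqref{eq:centered}, $x=x_r$ has density proportional to $e^{-F(x)}$ on $(0,\infty)$, where
\[
F'(x)=u_r^\top W-\frac{\ell_r-1}x,\qquad F''(x)=Q+\frac{\ell_r-1}{x^2},
\]
and $Q\in(0,n\psi_{jj}]$ does not depend on $x$. The function $\omega=1/F''$ satisfies $|\omega'|\le2\{\omega/(\ell_r-1)\}^{1/2}\le\omega^{1/2}$ for large $n$. Integration by parts gives
\[
\E(F'^2\omega)=1+\E(F'\omega')\le1+\{\E(F'^2\omega)\}^{1/2},
\]
so $\E(F'^2\omega)\le3$. By Markov's inequality, outside an event of posterior probability at most $3n^{-1/2}$,
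\begin{equation}\label{eq:stretch}
u_r^\top W\ge\frac{\ell_r-1-n^{3/4}}{x_r}-n^{3/4}\psi_{jj}^{1/2}.
\end{equation}
Since $pq=o(\sqrt n)$, we may assume \eqref{eq:stretch} for all $j$ and $r$.

Let $g=-T\mathbf 1+w\sum_ru_r$, where $\mathbf 1$ is the vector of ones. We have $a_j\ge\sum_r\varphi_rx_r$ and $a_j\psi_{jj}^{1/2}\le K$. Therefore \eqref{eq:stretch} and the Cauchy--Schwarz inequality yield
\begin{align}
\frac{g^\top V}n&\ge\{1-\eps-o(1)\}\Big(\sum_r\varphi_rx_r\Big)\Big(\sum_r\frac{w^2\varphi_r}{x_r}\Big)-o(1)\notag\\
&\ge\{1-\eps-o(1)\}\Big(\sum_rw\varphi_r\Big)^2-o(1)\ \ge\ 1-4\eps .\label{eq:lower}
\end{align}
The last step uses $\sum_rw\varphi_r\ge1-e^{-T^2/2}-w\ge1-\eps^2-\eps$.

\emph{Step 3: evaluating the same inner product.} The vector $g$ is a nondecreasing function of column $j$, with entries in $[-T,T]$. The step function $g^*$ of its genuine entries satisfies $g^*(z_r)=z_r$. Hence the $L_2$ distance between $g^*(Z_j)$ and $Z_j$ is at most $w+e^{-T^2/4}\le2\eps$.

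Put $V^*=a_j\sum_l\psi_{jl}h_l(Z_l)$. By \eqref{eq:loewner}, $\Var V^*\le K$, and $\Cov(Z_j,V^*)=(\Theta C_0)_{jj}$. Write $\mathrm{cov}_0$ for the sample covariance over the genuine rows. Lemma~\ref{lem:uniform} and \eqref{eq:mehler} give
\[
|\mathrm{cov}_0(g,V)-\Cov\{g^*(Z_j),V^*\}|\le\eta_{n_0}T\sum_l|a_j\psi_{jl}|(S_0)_{ll}^{1/2}\le\eta_{n_0}T(p\kappa\Var V^*)^{1/2}=o(1).
\]
So $|\mathrm{cov}_0(g,V)-(\Theta C_0)_{jj}|\le K\eps$, and both terms are bounded by $K$. As $V$ sums to zero, we may subtract from $g$ its mean over the genuine rows without changing $g^\top V$. Then \eqref{eq:outV} gives
\[
\frac{g^\top V}n\le\frac{n_0}n\mathrm{cov}_0(g,V)+\frac{2T}n\sum_{i\ \mathrm{outlying}}|V_i|
\le(\Theta C_0)_{jj}+K\eps+KT\sqrt{\eps(\eps+\Delta_{jj})}.
\]
Combining this with \eqref{eq:lower} and the identity $(\Delta C_0)_{jj}=1-\vartheta(\Theta C_0)_{jj}$, we obtain
\begin{equation}\label{eq:key}
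(\Delta C_0)_{jj}\le KT\big(\eps+\sqrt{\eps\Delta_{jj}}\big),\qquad j=1,\dots,p .
\end{equation}
Moreover, $\|g\|^2/n\le(1+2\eps)^2+\eps T^2\le K$, so \eqref{eq:lower} also implies $\Theta_{jj}\ge c$.

\emph{Step 4: the average error.} Summing \eqref{eq:key} over $j$ gives
\[
\kappa^{-1}\tr\Delta\le KT\{p\eps+(p\eps\tr\Delta)^{1/2}\},
\]
whence $\tr\Delta\le Kp\eps T^2$. Since $0\preceq\Delta\preceq\kappa I$, also $\|\Delta\|_F^2\le Kp\eps T^2$. Both $\Psi_0$ and $\Psi_0-\Delta$ have norm at most $\kappa$ and diagonal entries at least $c$. Rescaling each to unit diagonal therefore leaves them within $K\|\Delta\|_F$ in Frobenius norm. This proves the first assertion.

\emph{Step 5: the maximal error.} Let $H=C_0\Delta C_0\succeq0$, and put
\[
\chi=\max_j(\Delta C_0)_{jj}=\max_j(\Psi_0H)_{jj}\ge0 .
\]
Let $j$ maximize $H_{jj}$. We claim that $H_{jj}\le K\chi$. Under (a), this follows from $|H_{jl}|\le H_{jj}$.

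Under (b), we use exponential weights in the manner of \cite{combes73}. Put $v_l=\exp\{-\mathrm{dist}(j,l)/\kappa\}$, which is zero outside the component of $j$. Then $\sum_lv_l\le K$. For neighbors $l,l'$ in this component,
\[
1\le\frac{v_l+v_{l'}}{2\sqrt{v_lv_{l'}}}\le\cosh\frac1{2\kappa}\le1+\frac1{4\kappa^2}.
\]
The matrix $\tilde H$ with entries $\sqrt{v_lv_{l'}}H_{ll'}$ is positive semidefinite. Hence
\[
K\chi\ge\sum_lv_l(\Psi_0H)_{ll}=\sum_{l,l'}\psi_{0,ll'}\frac{v_l+v_{l'}}2H_{ll'}
\ge\tr(\Psi_0\tilde H)-\frac{\tr\tilde H}{4\kappa}\ge\frac{H_{jj}}{2\kappa},
\]
which proves the claim.

Since $\Delta=\Psi_0H\Psi_0$, the quantity $\Delta_*=\max_l\Delta_{ll}$ is at most $\kappa^2H_{jj}\le K\chi$. Now \eqref{eq:key} gives $\Delta_*\le KT(\eps+\sqrt{\eps\Delta_*})$, so $\Delta_*\le K\eps T^2$. All entries of $\Delta$ are bounded by $\Delta_*$, and the second assertion follows.
\end{proof}

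For local $\Psi_0$, thresholding the partial correlations at $K\eps\log(1/\eps)$ therefore recovers the graph with high posterior probability, provided that all nonzero $|\rho_{0,jl}|$ exceed twice this level. Under Huber's contamination model, no procedure can avoid a bias of order $\eps$, by the two-point argument of \cite{chen18}. The entrywise bound is thus within a logarithmic factor of the best possible.

The two theorems describe the same posterior. When $\log p/p\ll\eps\ll1$ and $\Psi_0$ is local, the outliers can choose the correlations while the partial correlations remain nearly correct. The proof shows how this happens. Outliers can shrink the scales $a_j$ of the genuine latent values, which inflates $\Psi\approx A^{-1}\Psi_0A^{-1}$, but these scales cancel in the partial correlations.

\section{Breakdown in High Dimension}

We now allow $p$ to grow at any rate and use the horseshoe prior. The outliers are of the simplest kind: they exceed the genuine observations and are ordered identically in every variable. Listing them last, this means that
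\begin{equation}\label{eq:top}
\max_{i\le n_0}X_{ij}<X_{n_0+1,j}<\dots<X_{nj},\qquad j=1,\dots,p .
\end{equation}

\begin{theorem}\label{thm:high}
Let $\Pi$ be the horseshoe prior. Assume \eqref{eq:eig}, and suppose that $C_0$ has at most $s$ nonzero coefficients in \eqref{eq:reg}. Let $4\le m\le n/2$, assume \eqref{eq:top}, and put $B=(n+p+s)\log(np)$. With high posterior probability, there is a set $J$ of at most $KB/m$ variables such that, for $Y\sim\N_p(0,C)$,
\[
\max_j\Var(Y_j\mid Y_J)\le KB/m^3 .
\]
In particular, $\psi_{jj}\ge m^3/(KB)$ for all $j\notin J$. The constant $K$ depends only on $\kappa$ and $c_*$.
\end{theorem}

\begin{proof}
As is usual for posterior concentration \citep{gv17}, we bound the denominator and the numerator separately. Let $M=np$, and let $D_0$ be the analogue of $D$ for the genuine rows.

\emph{The denominator.} Write $Z\sim\N_p(0,C_0)$ as $(U+vZ_p,Z_p)$, where $v\in\mathbb R^{p-1}$ and $U$ is independent of $Z_p$. Let $q_0$ and $\tilde q$ be the joint densities of $n_0$ independent copies of $Z$ and of $(U,Z_p)$. We have $v^\top\Cov(U)^{-1}v=\psi_{0,pp}-1\le\kappa$. Hence, under $q_0$, $\log(\tilde q/q_0)$ is a sum of $n_0$ independent terms with bounded means and variances.

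Let $\mathcal G$ be the set of $n_0\times p$ matrices whose entries are bounded by $M$, whose entries within each column are at least $M^{-4}$ apart, and at which $\tilde q\ge e^{-Kn}q_0$. Its $q_0$-probability tends to one. By Markov's inequality applied to its conditional probability given the ranks, with probability tending to one,
\[
\int_{\mathcal G\cap D_0}q_0\ge L_0(C_0)/2 .
\]

Consider the model whose rows are $(U+M^3\xi\mathbf 1,\xi)$, with $\xi\sim\N(0,1)$ independent of $U$. In \eqref{eq:reg}, it differs from $C_0$ only in the coefficients $\beta_{pd}$, which become $M^3(1-\sum_{d<l<p}\beta_{ld})$. It thus has at most $s+p$ nonzero coefficients, all bounded by $M^5$ for large $n$. In this model, let $\mathcal E$ be the event that
\begin{enumerate}[(a)]
\item the rows $(U_i,M^9\xi_i)$, $i\le n_0$, form a matrix in $\mathcal G\cap D_0$;
\item for $r=1,\dots,m$, the entries of $U_{n_0+r}$ are bounded by $M$, and $r/m\le\xi_{n_0+r}\le(r+1/2)/m$.
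\end{enumerate}
Under (a), the terms $M^3\xi_i$ are at most $M^{-5}$ in absolute value and do not alter the order. Under (b), the last $m$ rows satisfy \eqref{eq:top}. Hence, on $\mathcal E$, the latent matrix lies in $D$ and has entries bounded by $M^4$. Since $\varphi(M^{-9}z)\ge\varphi(z)$,
\[
\Pr(\mathcal E)\ge M^{-9n_0}e^{-Kn}(c/m)^mL_0(C_0)/2\ge M^{-Kn}L_0(C_0).
\]
On $\mathcal E$, changing all parameters by at most $M^{-A}$ changes the log density by at most one, for a large constant $A$. Lemma~\ref{lem:hs}, with $M^A$ in place of $M$, gives for some $K_1\ge1$
\begin{equation}\label{eq:den}
\int L\,d\Pi\ge e^{-K_1B}L_0(C_0).
\end{equation}

\emph{The numerator.} Put $k=\lceil4K_1B/m\rceil$, $R=16K_1B$ and $\sigma^2=600R/m^3$. Let $\mathcal A$ be the set of $C$ for which no set $J$ of fewer than $k$ variables has $\max_j\Var(Y_j\mid Y_J)\le\sigma^2$. For $C\in\mathcal A$, we can select $k$ variables in succession, each having conditional variance above $\sigma^2$ given its predecessors.

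By \eqref{eq:top}, $L_1(C)$ is the probability that all columns of a sample of size $m$ from $\N_p(0,C)$ are increasing. The probability that some column has sum of squares above $R$ is at most $p2^{m/2}e^{-R/4}$. In an increasing column with sum of squares at most $R$, the entries in positions $m/4\le i\le3m/4+1$ are bounded by $2\sqrt{R/m}$. There are $m'\ge m/2$ such positions. For a selected column, the conditional probability given its predecessors that these entries are increasing and so bounded is at most
\[
(2\pi\sigma^2)^{-m'/2}\frac{(4\sqrt{R/m})^{m'}}{m'!}\le\Big(\frac{8e}{\sqrt{1200\pi}}\Big)^{m'}\le e^{-m/2}.
\]
Therefore $L_1\le e^{-km/2}+p2^{m/2}e^{-R/4}\le2e^{-2K_1B}$ on $\mathcal A$.

By Markov's inequality, $\int L_0\,d\Pi\le nL_0(C_0)$ with probability at least $1-1/n$. By \eqref{eq:split} and \eqref{eq:den}, the posterior probability of $\mathcal A$ is then at most $2ne^{-K_1B}\to0$. Finally, $1/\psi_{jj}\le\Var(Y_j\mid Y_J)$ for $j\notin J$.
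\end{proof}

If $m\gg B/p+B^{1/3}$, the posterior thus concentrates on matrices that are entrywise within $o(1)$ of a matrix of rank $o(p)$, and almost all diagonal entries of $\Psi$ diverge, although their true values are at most $\kappa$. For $s=O(p)$, this is possible with $m=o(n)$ whenever $\log n\ll p\ll n^3/\log n$. When $p=n$, it suffices to take $m=\lceil n^{1/3}\log n\rceil$. These outliers move each Kendall's tau by $O(n^{-2/3}\log n)$, which is smaller than its sampling error.

Our results concern the exact posterior and leave some cases open. Theorem~\ref{thm:break} does not cover the boundary $\eps=k/p$, and we do not claim that the number of outliers in Theorem~\ref{thm:high} is the smallest possible. Theorem~\ref{thm:partial} requires $p$ to be at most a small power of $n$, and we do not know whether partial correlations remain robust under a sparse prior when $p$ exceeds $n$.

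\end{document}
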